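\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\Vad}{\mathcal{V}^{\mathrm{ad}}}
\newcommand{\Van}{\mathcal{V}^{\mathrm{an}}}
\newcommand{\Kad}{K^{\mathrm{ad}}}
\newcommand{\Kan}{K^{\mathrm{an}}}
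\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{THE PRICE OF ADAPTEDNESS IN LINEAR QUADRATIC MEAN FIELD CONTROL WITH CONVEX TERMINAL COSTS AND MATCHED NOISE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the kernel approach of Aubin-Frankowski and Bensoussan to linear-quadratic mean-field control, Brownian noise changes the reproducing kernel only by a conditional expectation. Omitting it gives the simpler problem of a controller who knows the future noise. We determine how far apart the two values can be when the noise is matched to the control, with unit intensity, and the costs are nonnegative, convex and smooth. In state dimension $n$, among problems with curvature at most $\kappa\ge1$ and anticipative value at most $b\ge1$, the largest adapted value is
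\[
b\,\min\big\{\kappa,\ (n/b)^{1/3}+\log(1+\kappa)\big\}
\]
up to universal constants. For quadratic costs only the logarithm is present. The lower bound is built from Nazarov's random polyhedra. The upper bound rests on a reverse form of Talagrand's transport inequality, valid up to convex order and a low-rank Gaussian perturbation. The same argument shows that a convex subset of $\R^n$ whose mean squared distance to a standard Gaussian vector is at most $1/2$ has Gaussian measure at least $\exp(-Cn^{1/3})$. The exponent $1/3$ is optimal.
\end{abstract}

\section{INTRODUCTION}

\paragraph{\bf Context.} We consider linear-quadratic (LQ) mean-field control (MFC) problems with a nonlinear terminal cost,
\begin{gather}
\text{minimize}\quad J(V)=\frac12\int_0^T\big[(\cM(s)X(s),X(s))_H+(N(s)V(s),V(s))_U\big]ds+\Phi(X(T)),\label{eq:cost}\\
dX(s)=\big(F(s)X(s)+\bar F(s)\bar X(s)+G(s)V(s)+f(s)\big)ds+\eta(s)\,dw(s),\qquad X(0)=X^0.\label{eq:dyn}
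\end{gather}
Here $X(s)$ is a random push-forward map with values in $\R^n$ and mean $\bar X(s)$, and $\Phi(X)$ depends only on the law of $X$. \citet{AB} showed that the controlled trajectories of such a system form a reproducing kernel Hilbert space. They computed its kernel for deterministic dynamics and used it to treat nonlinear terminal costs. They then proved that the kernel for stochastic dynamics is obtained by inserting one conditional expectation in the same formula.

Without that conditional expectation, the optimality condition is a static equation for the terminal state, in which the noise is a parameter and no filtration appears. It is therefore natural to ask whether the deterministic kernel already gives the value of the stochastic problem up to a moderate factor. Using it amounts to minimizing $J$ over anticipative controls, so its value $\Van$ is at most the true value $\Vad$. We look for the best inequality in the other direction. If the noise can act when the control cannot, a scalar example shows that the trivial bound has the right order (Section~\ref{sec:assumptions}). We thus work with \emph{matched} noise, $\eta=GN^{-1/2}$, the usual setting of path integral control and Schr\"odinger bridges \citep{Kappen,TH}.

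\paragraph{\bf Related work.} Anticipative stochastic control was studied by \citet{Davis} in the LQ case and by \citet{DB} for nonlinear systems. It underlies the duality bounds of \citet{Rogers} and \citet{BSS}, where a penalty is added to close the gap between the two values. For quadratic costs and matched noise both values are explicit, and their relation is the control counterpart of the relation between causal and noncausal estimation errors in \citet{GSV}. Comparisons with a clairvoyant controller under adversarial disturbances, again for quadratic costs, are made in \citet{GH}. For smooth strongly concave objectives, \citet{Noguer} bounds the gain from anticipation by the distance between the two optimizers. We know of no earlier determination of the worst case over convex terminal costs.

For $dX=Vds+dw$ on $[0,1]$, with $X^0=0$ and running cost $\frac12|V|^2$, the two values are
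\[
\Vad=\inf_\mu\big\{\KL(\mu|\gamma)+\Phi(\mu)\big\},\qquad \Van=\inf_\mu\big\{\tfrac12W_2^2(\mu,\gamma)+\Phi(\mu)\big\},
\]
where $\gamma$ is the standard Gaussian measure. The inequality $\Van\le\Vad$ is then the transport inequality of \citet{Talagrand}, as proved by \citet{Lehec}. We need a converse. Converses of the related logarithmic Sobolev inequality were obtained by \citet{Eldan18} and \citet{EL} when the gradients of the log-density form a set of small Gaussian width, which we do not assume. The closest results that rely on convexity alone are those of \citet{Ball} and \citet{Nazarov}, who showed that the largest Gaussian perimeter of a convex set in $\R^n$ has order $n^{1/4}$. Ball's bound forces a convex set to have large measure when its distance to a Gaussian vector is a small multiple of $n^{-1/4}$, and its direct application gives nothing at larger distances. Our upper bound covers those larger distances. Our examples are products of random polyhedra of the type introduced by Nazarov.

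\paragraph{\bf Contributions.} Assume matched noise and a nonnegative convex $\Phi$ with Lipschitz gradient. Let $\kappa$ bound the curvature of the state costs relative to the control cost, see \eqref{eq:kappa}. We prove that
\[
\Vad\le 23\,n^{1/3}(\Van)^{2/3}+\big(80+4\log(1+\kappa)\big)\Van .
\]
We construct examples showing that this bound, combined with the elementary $\Vad\le(1+\kappa)\Van$, gives the worst case under the constraint $\Van\le b$, up to universal constants, for all $n,\kappa,b\ge1$ (Theorem~\ref{thm:main}). In particular there are problems with $\kappa=n^{1/3}$, $\Van\le1$ and $\Vad\ge cn^{1/3}$. In this class of problems:
\begin{center}
\emph{Omitting the conditional expectation loses a logarithm of the curvature for quadratic costs,\\ and can lose the cube root of the dimension for convex ones.}
\end{center}
Section~\ref{sec:setting} states the theorem and treats quadratic costs. Section~\ref{sec:lower} constructs the examples. Section~\ref{sec:reverse} proves the reverse transport inequality and involves no control theory. Section~\ref{sec:upper} deduces the upper bound. Section~\ref{sec:cons} gives sharp versions for strongly convex costs and for hard constraints, and shows that neither convexity nor matching can be dropped.

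\section{LQ MFC PROBLEMS WITH AND WITHOUT ADAPTEDNESS}\label{sec:setting}

\subsection{PRELIMINARIES}

The letters $c,C$ denote positive universal constants, and $a\asymp a'$ means $ca'\le a\le Ca'$. On any Euclidean space, $\gamma$ is the standard Gaussian measure and $Z$ has law $\gamma$. For matrices and operators, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_\op$ the operator norm. We write $\mu\cx\nu$ if $\int g\,d\mu\le\int g\,d\nu$ for every convex $g$. By \citet{Strassen}, this holds if and only if there are $Y'\sim\mu$ and $Y\sim\nu$ with $\bE[Y|Y']=Y'$.

In \citet{AB}, states are random fields indexed by a label $x$ with law $m$. We include the label in the probability space $\Omega$, so that $\bE$ also integrates over $m$. The state and control spaces are then $H=L^2(\Omega;\R^n)$ and $U=L^2(\Omega;\R^d)$. We set $\bar X=\bE X$ and $\widetilde X=X-\bar X$. The label and $X^0\in H$ are measurable for a $\sigma$-algebra $\cW^0$, independent of the $d$-dimensional Wiener process $w$. The filtration is $\cW^s=\cW^0\vee\sigma(w(\tau),\tau\le s)$.

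The matrices $F,\bar F,G,N,N^{-1}$ are deterministic and bounded, $N$ is symmetric positive definite, and $f\in L^2(0,T;\R^n)$. We put $\cF X=FX+\bar F\bar X$ and $\cM X=M_1\widetilde X+M_2\bar X$, where $M_1(s),M_2(s)$ are bounded deterministic positive semidefinite matrices. We assume:
\begin{itemize}
\item[(A1)] The noise is matched: $\eta(s)=G(s)N(s)^{-1/2}$.
\item[(A2)] The function $\Phi:H\to[0,\infty)$ depends only on the law of its argument, is convex on $H$, and has an $L$-Lipschitz gradient.
\end{itemize}
If $\eta=\varsigma GN^{-1/2}$ for a scalar $\varsigma>0$, dividing $X$ and $V$ by $\varsigma$ restores (A1), and all values below are to be read in units of $\varsigma^2$. The gradient $\nabla\Phi(X)$ is a function of $X$ \citep[Proposition 5.25]{CD}. Hence (A2) gives
\begin{equation}\label{eq:jensen}
\Phi(X)\le\Phi(X+X')\le\Phi(X)+\tfrac L2|X'|_H^2\qquad\text{whenever }\bE[X'|X]=0 .
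\end{equation}
We say that the problem has \emph{curvature at most $\kappa$} if
\begin{equation}\label{eq:kappa}
\int_0^T(\cM\xi,\xi)_H\,ds+L|\xi(T)|_H^2\le\kappa\int_0^T(NV,V)_U\,ds
\end{equation}
for all $V\in L^2(0,T;U)$, where $\frac{d}{ds}\xi=\cF\xi+GV$ and $\xi(0)=0$.

The \emph{model problem} is the case $F=\bar F=0$, $f=0$, $\cM=0$, $G=N=\eta=I$, $T=1$. Its curvature is at most $L$.

\subsection{THE TWO KERNELS AND THE TWO VALUES}

Let $\cP$ solve the Riccati equation associated with $(\cF,G,\cM,N)$ with $\cP(T)=0$, and let $\Phi_{\cF,\cP}$ be the evolution operator of $\cF-GN^{-1}G^*\cP$. The kernels of \citet[Sections 4 and 5]{AB} are
\begin{align*}
\Kan(s,t)z&=\int_0^{\min(s,t)}\Phi_{\cF,\cP}(s,\tau)(GN^{-1}G^*)(\tau)\Phi^*_{\cF,\cP}(t,\tau)\,z\,d\tau,\\
\Kad(s,t)z&=\int_0^{\min(s,t)}\Phi_{\cF,\cP}(s,\tau)(GN^{-1}G^*)(\tau)\Phi^*_{\cF,\cP}(t,\tau)\,\bE[z|\cW^\tau]\,d\tau .
\end{align*}
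The first reproduces the space of all trajectories $\xi$ in \eqref{eq:kappa}, and the second the subspace of adapted ones. When $\cM=0$, the best constant in \eqref{eq:kappa} is $L\|\Kan(T,T)\|_\op$. Minimizing the cost over these two spaces gives
\[
\Van=\inf\{J(V)\,|\,V\in L^2(0,T;U)\},\qquad \Vad=\inf\{J(V)\,|\,V\in L^2(0,T;U)\text{ adapted}\}.
\]
Let $\cG(n,\kappa,b)$ be the supremum of $\Vad$ over all problems \eqref{eq:cost}--\eqref{eq:dyn} in state dimension $n$ that satisfy (A1)--(A2), have curvature at most $\kappa$, and have $\Van\le b$. The horizon and the control dimension are arbitrary.

\begin{thm}\label{thm:main}
(i) Under (A1)--(A2), every problem with curvature at most $\kappa$ satisfies
\begin{equation}\label{eq:upper}
\Vad\le(1+\kappa)\Van\qquad\text{and}\qquad \Vad\le23\,n^{1/3}(\Van)^{2/3}+\big(80+4\log(1+\kappa)\big)\Van .
\end{equation}
(ii) For all $n\ge1$, $\kappa\ge1$ and $b\ge1$,
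\begin{equation}\label{eq:main}
\cG(n,\kappa,b)\asymp b\,\min\big\{\kappa,\ (n/b)^{1/3}+\log(1+\kappa)\big\}.
\end{equation}
\end{thm}

The upper bound in (ii) follows from (i). The lower bound is proved in Section~\ref{sec:lower}, and (i) in Section~\ref{sec:upper}.

\subsection{REWRITING THE COST}

Let $\fh=L^2(0,T;\R^d)$, and use $v=N^{1/2}V=\bar v+\tilde v\in L^2(\Omega;\fh)$ as the control variable. Let $R(s,\tau)$ be the evolution matrix of $F$. For $u\in\fh$ set
\[
(\Gamma u)(s)=M_1(s)^{1/2}\int_0^sR(s,\tau)\eta(\tau)u(\tau)d\tau,\qquad \Lambda u=\int_0^TR(T,\tau)\eta(\tau)u(\tau)d\tau .
\]
The operator $\Gamma:\fh\to L^2(0,T;\R^n)$ is Hilbert--Schmidt, and $\Lambda$ has rank at most $n$. For a Hilbert--Schmidt operator $\Xi$ defined on $\fh$, we write $\Xi\dot w=\sum_i(\int_0^Te_i\cdot dw)\,\Xi e_i$, where $(e_i)$ is any orthonormal basis of $\fh$. By (A1), the deviation $\widetilde X$ is driven by $\tilde v+\dot w$, while $\bar X$ is driven by $\bar v$. Therefore
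\begin{equation}\label{eq:split}
J(v)=\bar J(\bar v)+\tfrac12\bE|\tilde v|^2+\tfrac12\bE|\zeta+\Gamma(\tilde v+\dot w)|^2+\Phi\big(\chi+\Lambda(\tilde v+\dot w)\big),
\end{equation}
where
\[
\bar J(\bar v)=\tfrac12|\bar v|^2+\tfrac12\int_0^TM_2\bar X\cdot\bar X\,ds,\qquad \zeta=M_1^{1/2}R(\cdot,0)\widetilde X^0,\qquad \chi=\bar X(T)+R(T,0)\widetilde X^0 .
\]
All four terms in \eqref{eq:split} are nonnegative. Testing \eqref{eq:kappa} with $u\in\fh$ times a symmetric random sign gives
\begin{equation}\label{eq:kappa2}
|\Gamma u|^2+L|\Lambda u|^2\le\kappa|u|^2 .
\end{equation}

We use two classical facts on adapted controls. The first is one half of the formula of \citet{BD}: for every measurable $g\ge0$ on path space and every adapted $u$,
\begin{equation}\label{eq:BD}
\bE\Big[\tfrac12|u|^2+g\Big(w+\int_0^\cdot u\,ds\Big)\Big]\ge-\log\bE e^{-g(w)} .
\end{equation}
It follows from the bounded case by truncating $g$ and conditioning on $\cW^0$. The second is the construction of \citet{Follmer}, see also \citet{Lehec}. We prove the form that we need in the Appendix.

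\begin{lem}\label{lem:follmer}
Let $E\subset\fh$ be a finite-dimensional subspace, $\Pi$ the orthogonal projection on $E$, and $\Pi'=I-\Pi$. Let $\mu$ be a law on $E$ with $\KL(\mu|\gamma)<\infty$, and let $\varepsilon>0$. There is a control $u$, adapted to $w$, such that $Y=\Pi(u+\dot w)$ satisfies
\[
\tfrac12\bE|u|^2\le\KL(\mu|\gamma)+\varepsilon,\qquad W_2(\Law Y,\mu)\le\varepsilon,\qquad \bE u=\bE Y .
\]
Moreover, for every Hilbert--Schmidt $\Xi$, the variable $\Xi\Pi'(u+\dot w)$ is independent of $Y$ and has the law of $\Xi\Pi'\dot w$.
\end{lem}

\subsection{QUADRATIC TERMINAL COSTS}

The next computation is classical in substance. It provides the benchmark for Theorem~\ref{thm:main}, and its logarithmic term.

\begin{prop}\label{prop:quad}
Assume (A1), and let $\Phi(X)=\frac12\bE[M_{1,T}\widetilde X\cdot\widetilde X]+\frac12M_{2,T}\bar X\cdot\bar X$ with positive semidefinite matrices. Let $(s_i)$ be the eigenvalues of $S=\Gamma^*\Gamma+\Lambda^*M_{1,T}\Lambda$, and let $J^\circ\ge0$ be the value of the problem without noise. Then
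\begin{equation}\label{eq:quad}
\Van=J^\circ+\frac12\sum_i\frac{s_i}{1+s_i},\qquad \Vad=J^\circ+\frac12\sum_i\log(1+s_i).
\end{equation}
In particular, if the curvature is at most $\kappa>0$, then $\Vad\le(1+\kappa^{-1})\log(1+\kappa)\,\Van$.
\end{prop}

\begin{proof}
The optimal pair $(X^\circ,V^\circ)$ without noise is $\cW^0$-measurable, by uniqueness and Jensen's inequality. Expand $J(V^\circ+V')$. The cross terms with $V'$ and its trajectory vanish by optimality. Those with the response to the noise vanish because this response is centered and independent of $\cW^0$. We are reduced to $X^0=0$ and $f=0$, where $\bar v=0$ is optimal.

In an eigenbasis of $S$, the cost is then $\frac12\sum_i\bE[\tilde v_i^2+s_i(\tilde v_i+Z_i)^2]$, with independent standard Gaussians $Z_i$. Pointwise minimization gives $\Van$, and \eqref{eq:BD} gives $\Vad\ge\frac12\sum_i\log(1+s_i)$. Conversely, apply Lemma~\ref{lem:follmer} to $\mu=\bigotimes_{i\le k}\cN(0,(1+s_i)^{-1})$, center the control, and let $\varepsilon\to0$. This yields $\Vad\le\frac12\sum_{i\le k}\log(1+s_i)+\frac12\sum_{i>k}s_i$ for all $k$. The last claim holds because $s_i\le\kappa$ and $(1+s^{-1})\log(1+s)$ is increasing.
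\end{proof}

\section{EXAMPLES WITH A LARGE GAP}\label{sec:lower}

\subsection{A RANDOM POLYHEDRON}

We want a convex set that a Gaussian vector often misses, but only by a very short distance. We use random half-spaces at distance $\ell^{1/4}$ from the origin of $\R^\ell$, following \citet{Nazarov}. In addition to his perimeter heuristic, we must show that all violated constraints can be repaired at once by a short move.

\begin{prop}\label{prop:poly}
There are universal constants $c_0>0$ and $C_0\ge1$ such that, for every $\ell\ge1$, some polyhedron $\cC_\ell\subset\R^\ell$ containing $0$ satisfies
\begin{equation}\label{eq:poly}
\bE\dist(Z,\cC_\ell)^2\le\frac{C_0}{\sqrt\ell},\qquad -\log\bE\exp\Big(-\frac{\sqrt\ell}2\dist(Z,\cC_\ell)^2\Big)\ge c_0 .
\end{equation}
\end{prop}

\begin{proof}
Let $q$ be the tail function of $\cN(0,1)$. We use the standard bounds
\begin{equation}\label{eq:hazard}
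y\le-q'(y)/q(y)\le y+1,\qquad y\ge0 .
\end{equation}
Set $a=\ell^{1/4}$ and $\mathsf N=\lceil1/q(a)\rceil$, so that $1\le \mathsf Nq(a)\le2$ and $\log(2\mathsf N)\le Ca^2$. Let $\theta_1,\dots,\theta_{\mathsf N}$ be independent with law $\cN(0,I/\ell)$, and put
\[
\cC=\{x\in\R^\ell\,|\,\theta_i\cdot x\le a\text{ for all }i\}.
\]
Fix $x\ne0$ and let $\rho=|x|/\sqrt\ell$. Write $\theta_i=z_i\,x/(|x|\sqrt\ell)+\theta_i'$ with $\theta_i'\perp x$. The $z_i$ are standard Gaussians, independent of the $\theta_i'$, and $\theta_i\cdot x=\rho z_i$.

\emph{Upper bound on the distance.} Let $\epsilon_i=(\rho z_i-a)_+$ and $\Sigma=\sum_i\epsilon_i^2$, and let $\mathsf n$ be the number of indices with $\epsilon_i>0$. Define
\[
y=\sum_i\epsilon_i\theta_i',\qquad r=\max_j\big(\theta_j\cdot(x-y)-a\big)_+ .
\]
The point $\frac a{a+r}(x-y)$ lies in $\cC$, so
\begin{equation}\label{eq:repair}
\dist(x,\cC)\le|y|+r\rho\sqrt\ell/a .
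\end{equation}
Condition on $z=(z_i)$. We have $\bE[|y|^2\,|\,z]\le\Sigma$. If $\epsilon_j>0$, then
\[
\theta_j\cdot(x-y)-a=\epsilon_j(1-|\theta_j'|^2)-\sum_{i\ne j}\epsilon_i\,\theta_i'\cdot\theta_j' .
\]
The terms on the right are orthogonal in $L^2$, and their sum has conditional second moment at most $2\Sigma/\ell$. If $\epsilon_j=0$, then $\theta_j\cdot(x-y)-a\le-\theta_j'\cdot y$. Given $z$ and $y$, these last variables are centered Gaussians of variance $|y|^2/\ell$. The maximum of their squares thus has mean at most $C\log(2\mathsf N)|y|^2/\ell$. It follows that $\bE[r^2|z]\le C(\mathsf n+a^2)\Sigma/\ell$, and \eqref{eq:repair} gives
\[
\bE[\dist(x,\cC)^2\,|\,z]\le C(1+\rho^2)(1+\mathsf n)\Sigma .
\]
Let $p=q(a/\rho)$ be the probability that $\epsilon_i>0$. The lower bound in \eqref{eq:hazard} yields $\bE\epsilon_i^2\le2p\rho^4/a^2$. By independence,
\[
\bE[(1+\mathsf n)\Sigma]\le(2+\mathsf Np)\,2\mathsf Np\,\rho^4/a^2 .
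\]
Put $u=(|x|-\sqrt\ell)_+=a^2(\rho-1)_+$. Then $\rho\le1+u$, and the upper bound in \eqref{eq:hazard} gives
\[
\mathsf Np\le2\exp\big((a+1)(a-a/\rho)_+\big)\le2e^{2u}.
\]
Hence $\bE\dist(x,\cC)^2\le C(1+u)^6e^{4u}/a^2$. Since $\bP(|Z|\ge\sqrt\ell+u)\le e^{-u^2/2}$, we obtain, for $Z$ independent of $\cC$,
\begin{equation}\label{eq:avg1}
\bE\dist(Z,\cC)^2\le C/a^2 .
\end{equation}

\emph{Lower bound on the distance.} Suppose that $\rho\ge1$, and consider the events
\[
\{a+1/a\le z_i\le a+2/a,\ |\theta_i'|\le2\},\qquad 1\le i\le\mathsf N .
\]
They are independent. By \eqref{eq:hazard} and Markov's inequality, each has probability at least $\frac34(1-e^{-1})e^{-3}q(a)$. So one of them occurs with probability at least $c$. On the $i$-th event, $\theta_i\cdot x-a\ge1/a$ and $|\theta_i|^2\le9a^2/\ell+4\le13$, whence $\dist(x,\cC)\ge1/(4a)$. By the central limit theorem, $\inf_\ell\bP(|Z|^2\ge\ell)>0$. Therefore
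\begin{equation}\label{eq:avg2}
\bP\big(\dist(Z,\cC)\ge1/(4a)\big)\ge c_1
\end{equation}
for a universal $c_1>0$.

\emph{Choice of a realization.} By \eqref{eq:avg2}, with probability at least $c_1/2$ the polyhedron satisfies $\gamma\{\dist(\cdot,\cC)\ge1/(4a)\}\ge c_1/2$. By \eqref{eq:avg1}, with probability at least $1-c_1/4$ it satisfies $\int\dist(\cdot,\cC)^2d\gamma\le4C/(c_1a^2)$. Let $\cC_\ell$ have both properties. The exponential moment in \eqref{eq:poly} is then at most $1-\frac{c_1}2(1-e^{-1/32})$.
\end{proof}

\subsection{PROOF OF THE LOWER BOUND IN THEOREM \ref{thm:main}}

Fix $n,\kappa,b\ge1$ and set $\lambda=\min\{\kappa,(n/b)^{1/3}\}$. The right-hand side of \eqref{eq:main} is at most $b\log(1+\kappa)+b\lambda$. It is thus enough to bound $\cG$ from below by a constant times each of these two terms.

\emph{The logarithmic term.} Let $k=\lfloor b\rfloor$ and $T=k$. Take $dX=(-X+V)ds+dw$, $X^0=0$, $N=I$ and $\Phi=0$. Only the first coordinate of the state is charged, with weight
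\[
M_1(s)=M_2(s)=\frac\kappa{2\varepsilon}\sum_{j=1}^k\mathbf 1_{[j-\varepsilon,j]}(s),
\]
so we may argue in dimension one. Let $g_s(\tau)=e^{-(s-\tau)}\mathbf 1_{\tau\le s}$. The map $s\mapsto g_s\in\fh$ is continuous. As $\varepsilon\to0$, the operator $S=\int_0^TM_1(s)\,g_s\otimes g_s\,ds$ therefore converges in trace norm to $S_0=\frac\kappa2\sum_{j\le k}g_j\otimes g_j$. The vectors $g_j-e^{-1}g_{j-1}$ are orthogonal, with squared norm $(1-e^{-2})/2$. So the Gram matrix of $g_1,\dots,g_k$ has its spectrum in
\[
\Big[\frac{1-e^{-2}}{2(1+e^{-1})^2},\ \frac{1-e^{-2}}{2(1-e^{-1})^2}\Big]\subset\Big(\frac15,\,2\Big).
\]
For small $\varepsilon$, the curvature $\|S\|_\op$ is at most $\kappa$, the $k$ largest eigenvalues of $S$ exceed $\kappa/10$, and the others have sum at most $1$. Proposition~\ref{prop:quad} gives
\[
\Van\le\frac{k+1}2\le b,\qquad \Vad\ge\frac k2\log\Big(1+\frac\kappa{10}\Big)\ge\frac b{40}\log(1+\kappa).
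\]

\emph{The power term.} If $\lambda<C_0$, the previous example already gives $\cG\ge cb\lambda$. Otherwise let $\ell=\lfloor\lambda^2\rfloor$ and $k=\lfloor b\lambda/C_0\rfloor$. Then $\lambda/2\le\sqrt\ell\le\kappa$, $k\ge b\lambda/(2C_0)$, and $k\ell\le b\lambda^3\le n$. Consider the model problem with $X^0=0$ and
\begin{equation}\label{eq:product}
\cC=(\cC_\ell)^k\times\R^{n-k\ell},\qquad \Phi(X)=\frac{\sqrt\ell}2\,\bE\dist(X,\cC)^2 .
\end{equation}
It satisfies (A1)--(A2), with curvature at most $\sqrt\ell\le\kappa$. An anticipative control that is constant in time can move $w(1)$ to its projection on $\cC$. Squared distances add over the blocks, so \eqref{eq:poly} and \eqref{eq:BD} give
\[
\Van\le\frac{kC_0}{2\sqrt\ell}\le b,\qquad \Vad\ge c_0k\ge\frac{c_0}{2C_0}\,b\lambda .\qquad\blacksquare
\]

\section{A REVERSE TRANSPORT INEQUALITY}\label{sec:reverse}

A law close to $\gamma$ in $W_2$ can have infinite relative entropy. However, by \eqref{eq:jensen}, a controller loses nothing in terminal cost by reaching a law that is smaller in convex order, and loses little by adding noise in a few directions. With this freedom, Talagrand's inequality can be reversed.

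\begin{thm}\label{thm:reverse}
Let $\nu$ be a law on $\R^n$ with finite second moment, let $\delta=W_2(\nu,\gamma)$, and let $0<t\le1/2$. There are a law $\mu\cx\nu$ and an orthogonal projection $\Pi_0$ of rank $r\le4\delta^2$ such that, for all $0<\sigma\le1$,
\begin{equation}\label{eq:reverse}
\KL\big(\mu*\cN(0,\sigma^2\Pi_0)\,\big|\,\gamma\big)\le nt^2+\frac{16\,\delta^2}t+r\log\frac1\sigma .
\end{equation}
\end{thm}

We will write a law below $\nu$ as a function of a Brownian motion at time $1$, and condition on the path up to time $1-t$. The lost variance costs $nt^2$. The difficulty is to control the logarithms of the small eigenvalues of the Jacobian. We follow a trace potential along a matrix martingale, as is done in stochastic localization \citep{Eldan13}. The potential is
\[
\varphi(A)=\tr(A-I)-\log\det A=\sum_{k\ge2}\frac{\tr(I-A)^k}k,\qquad 0<A\le I .
\]
Since $-t-\log(1-t)\le t^2$ on $[0,1/2]$, we have $\varphi(A)\le\|I-A\|^2$ when $A\ge I/2$.

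\subsection{A MATRIX INEQUALITY}

The next lemma is a matrix form of the level-one inequality for bounded functions. See \citet{IMR} for an entropic proof in the scalar case, and \citet{BRW} for related matrix inequalities on the discrete cube. We need the coefficient of $\varphi(A)$ to be exactly $1$, since it becomes the power of $1/t$ in \eqref{eq:reverse}.

\begin{lem}\label{lem:level}
Let $Q=Q(Z)$ be a random symmetric matrix with $\varepsilon I\le Q\le I$ for some $\varepsilon>0$. Let $A=\bE Q$ and $B_k=\bE[Z_kQ]$. Then
\begin{equation}\label{eq:level}
\frac12\sum_k\|A^{-1/2}B_kA^{-1/2}\|^2\le\varphi(A)+12\|I-A\|^2+2\sum_k\|B_k\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Work in an orthonormal eigenbasis $(e_i)$ of $A$, with eigenvalues $a_i$. Let $\mathcal I=\{i\,|\,a_i<1/2\}$, so that $|\mathcal I|\le4\|I-A\|^2$. The left-hand side of \eqref{eq:level} is
\[
\frac12\sum_{k,i,j}\frac{(B_k)_{ij}^2}{a_ia_j}.
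\]
The terms with $i,j\notin\mathcal I$ contribute at most $2\sum_k\|B_k\|^2$. Bessel's inequality and $Q^2\le Q$ give $\sum_k|B_ke_i|^2\le\bE|Qe_i|^2\le a_i$. So the terms with exactly one of $i,j$ in $\mathcal I$ contribute at most $2|\mathcal I|$.

For the remaining terms, let $A_{\mathcal I}$ and $Q_{\mathcal I}$ be the principal submatrices indexed by $\mathcal I$, and set
\[
P=A_{\mathcal I}^{-1/2}Q_{\mathcal I}A_{\mathcal I}^{-1/2},\qquad C_k=\bE[Z_kP],\qquad W=\sum_kZ_kC_k-\frac12\sum_kC_k^2 .
\]
Then $\bE P=I$ and $0<P\le A_{\mathcal I}^{-1}$. The sum to be bounded is $\frac12\sum_k\|C_k\|^2=\bE\tr(PW)$. Klein's inequality states that
\[
\tr(PW)\le\tr(P\log P-P+e^W).
\]
By a consequence of Lieb's concavity theorem \citep[Corollary 3.3]{Tropp}, we have
\[
\bE\tr\exp(W_0+W_1)\le\tr\exp(W_0+\log\bE e^{W_1})
\]
for a fixed symmetric $W_0$ and a random symmetric $W_1$. We apply this to each $Z_kC_k$ in turn. As $\log\bE e^{Z_kC_k}=C_k^2/2$, we get $\bE\tr e^W\le|\mathcal I|=\bE\tr P$. The logarithm is operator monotone, so
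\[
\frac12\sum_k\|C_k\|^2\le\bE\tr(P\log P)\le\bE\tr(P\log A_{\mathcal I}^{-1})=\sum_{i\in\mathcal I}\log\frac1{a_i}\le\varphi(A)+|\mathcal I| .
\]
Adding the three contributions proves \eqref{eq:level}.
\end{proof}

\subsection{ENTROPY OF A SMOOTHED CONTRACTION}

Let $\Theta:\R^n\to\R^n$ be the gradient of a convex function and be $1$-Lipschitz. Its Jacobian is symmetric, with $0\le D\Theta\le I$ almost everywhere. Put $\delta_\Theta^2=\bE|\Theta(Z)-Z|^2$. Let $\beta$ be a standard Brownian motion in $\R^n$. For $0\le\tau<1$ define
\[
\Theta_\tau(x)=\bE\,\Theta(x+\sqrt{1-\tau}\,Z),\qquad Y_\tau=\Theta_\tau(\beta_\tau),\qquad A_\tau=D\Theta_\tau(\beta_\tau),\qquad h(\tau)=\bE\|I-A_\tau\|^2 .
\]
The processes $Y_\tau=\bE[\Theta(\beta_1)|\beta_\tau]$ and $A_\tau=\bE[D\Theta(\beta_1)|\beta_\tau]$ are martingales, and $dY_\tau=A_\tau d\beta_\tau$. Thus $h$ is nondecreasing, and It\^o's isometry applied to $Y-\beta$ gives
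\begin{equation}\label{eq:h}
\|I-A_0\|^2=h(0)\le\int_0^1h(\tau)d\tau\le\delta_\Theta^2 .
\end{equation}

\begin{prop}\label{prop:entropy}
Suppose that $A_0=\bE D\Theta(Z)$ is positive definite. Then, for $0<t\le1/2$, the map $\Theta_{1-t}$ is injective and
\begin{equation}\label{eq:entropy}
\KL(\Law Y_{1-t}\,|\,\gamma)\le nt^2+\frac{\varphi(A_0)+15\,\delta_\Theta^2}t .
\end{equation}
\end{prop}

\begin{proof}
Let $\psi(\tau)=\bE\varphi(A_\tau)$. We first show that
\begin{equation}\label{eq:psi}
(1-\tau)\psi(\tau)\le\varphi(A_0)+14\,\delta_\Theta^2,\qquad0\le\tau<1 .
\end{equation}
Replacing $\Theta$ by $(1-\varepsilon)\Theta+\varepsilon\,\mathrm{Id}$ multiplies $I-A_\tau$ and $\delta_\Theta$ by $1-\varepsilon$. By monotone convergence, it is enough to prove \eqref{eq:psi} when $D\Theta\ge\varepsilon I$.

Given $\beta_\tau$, apply Lemma~\ref{lem:level} to $Q=D\Theta(\beta_\tau+\sqrt{1-\tau}\,Z)$, whose mean is $A_\tau$. Gaussian integration by parts shows that $dA_\tau=(1-\tau)^{-1/2}\sum_kB_k\,d\beta^k_\tau$, with the matrices $B_k$ of the lemma. These are bounded, as is $A_\tau^{-1}$, so It\^o's formula yields
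\[
(1-\tau)\psi'(\tau)=\frac12\sum_k\bE\|A_\tau^{-1/2}B_kA_\tau^{-1/2}\|^2,\qquad (1-\tau)h'(\tau)=\sum_k\bE\|B_k\|^2 .
\]
Inequality \eqref{eq:level} now reads
\[
\frac d{d\tau}\big[(1-\tau)\psi(\tau)\big]\le12h(\tau)+2(1-\tau)h'(\tau).
\]
Since $h$ is nondecreasing,
\[
\int_0^\tau(1-s)h'(s)ds\le(1-\tau)h(\tau)+\int_0^\tau h(s)ds\le\int_0^1h(s)ds .
\]
Integrating and using \eqref{eq:h} proves \eqref{eq:psi}.

We return to the original $\Theta$ and take $\tau=1-t$. Nondegenerate Gaussian measures are mutually equivalent, so $A_0>0$ implies $D\Theta_\tau>0$ everywhere. Thus $\Theta_\tau$ is strictly monotone and is a diffeomorphism onto its image. By a change of variables,
\[
\KL(\Law Y_\tau|\gamma)=\frac12\bE|Y_\tau|^2-\frac n2-\frac n2\log\tau-\bE\log\det A_\tau .
\]
Let $\vartheta=\tr(I-A_0)$, so that $\vartheta\le\sqrt n\,\delta_\Theta$ by \eqref{eq:h}. We have
\[
-\bE\log\det A_\tau=\psi(\tau)+\vartheta,\qquad \bE[\beta_\tau\cdot(Y_\tau-\beta_\tau)]=-\tau\vartheta,\qquad \bE|Y_\tau-\beta_\tau|^2\le\delta_\Theta^2 .
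\]
Consequently
\[
\KL(\Law Y_\tau|\gamma)\le\frac n2\big(-t-\log(1-t)\big)+t\vartheta+\frac{\delta_\Theta^2}2+\psi(\tau)\le nt^2+\delta_\Theta^2+\psi(\tau),
\]
and \eqref{eq:entropy} follows from \eqref{eq:psi}.
\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:reverse}}

We use the following theorem of \citet{GJ}. Given two laws with finite second moment, the first has a unique $W_2$-projection on the set of laws dominated by the second in convex order. This projection is the image of the first law by the $1$-Lipschitz gradient of a convex function. Gradients of convex functions are optimal transport maps. Applied to $\gamma$ and $\nu$, the theorem therefore provides $\Theta$ as above with $\Theta_\#\gamma\cx\nu$ and $\delta_\Theta\le\delta$.

Let $\Pi_0$ be the spectral projection of $A_0=\bE D\Theta(Z)$ for the eigenvalues in $[0,1/2)$. By \eqref{eq:h}, its rank is $r\le4\delta^2$. Let $\Pi_1=I-\Pi_0$, with range $E_1$. Put $\delta_i^2=\bE|\Pi_i(\Theta(Z)-Z)|^2$ for $i=0,1$, so that $\delta_0^2+\delta_1^2\le\delta^2$. We average out the directions of $\Pi_0$ entirely, and define $\mu$ as the law of
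\[
Y=\bE[\Theta(\beta_1)\,|\,\Pi_1\beta_{1-t}].
\]
By Jensen's inequality, $\mu\cx\Theta_\#\gamma\cx\nu$.

The map $\widehat\Theta(x)=\bE\,\Pi_1\Theta(\Pi_0Z+x)$ is the $1$-Lipschitz gradient of a convex function on $E_1$, and $\delta_{\widehat\Theta}\le\delta_1$. Its mean Jacobian $\widehat A_0$ is the restriction of $A_0$ to $E_1$. Thus $\widehat A_0\ge I/2$, and $\varphi(\widehat A_0)\le\|I-\widehat A_0\|^2\le\delta_1^2$. Since $\Pi_1Y=\widehat\Theta_{1-t}(\Pi_1\beta_{1-t})$, Proposition~\ref{prop:entropy} gives
\[
\KL(\Law\Pi_1Y\,|\,\gamma)\le nt^2+16\,\delta_1^2/t .
\]
As $\widehat\Theta_{1-t}$ is injective, $\Pi_0Y$ is a function of $\Pi_1Y$. Moreover $\Pi_0Y=\bE[\Pi_0(\Theta(\beta_1)-\beta_1)\,|\,\Pi_1\beta_{1-t}]$, so $\bE|\Pi_0Y|^2\le\delta_0^2$. By the chain rule for relative entropy, the left-hand side of \eqref{eq:reverse} equals
\[
\KL(\Law\Pi_1Y\,|\,\gamma)+\frac12\bE|\Pi_0Y|^2+\frac r2(\sigma^2-1)+r\log\frac1\sigma .
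\]
This is at most $nt^2+16\delta^2/t+r\log(1/\sigma)$. $\blacksquare$

\section{FROM ANTICIPATIVE TO ADAPTED CONTROLS}\label{sec:upper}

We now prove Theorem~\ref{thm:main}(i). For the first inequality, write $J(v)=\frac12\bE|v|^2+J_1(v)$. The function $J_1$ is nonnegative, and by \eqref{eq:kappa},
\[
J_1(v+u)\le J_1(v)+(\nabla J_1(v),u)+\tfrac\kappa2\bE|u|^2 .
\]
Minimizing in $u$ gives $|\nabla J_1|^2\le2\kappa J_1$, so $\sqrt{J_1}$ is $\sqrt{\kappa/2}$-Lipschitz. By the Cauchy--Schwarz inequality, $\Vad\le J_1(0)\le(1+\kappa)J(v)$ for every $v$. The rest of the section concerns the second inequality.

\subsection{REDUCTION TO FINITE DIMENSION}

Keep the filtration fixed. The cost is Lipschitz in $X^0$ on bounded sets of $(X^0,v)$, and only controls with $\frac12\bE|v|^2\le J(0)$ matter. So both values are continuous in $X^0$. Condition \eqref{eq:kappa} does not involve $X^0$. We may therefore assume that $X^0$ takes finitely many values $x_j$, with probabilities $p_j>0$.

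Fix any control $v$, adapted or not, and any $b>J(v)$. Let $(s_i)$ be the eigenvalues of $\Gamma^*\Gamma$. For every $y\in L^2(0,T;\R^n)$,
\[
\min_{u\in\fh}\big(|u|^2+|y+\Gamma u|^2\big)=\big((I+\Gamma\Gamma^*)^{-1}y,y\big).
\]
Take $y=\zeta+\Gamma\dot w$, whose two terms are independent. From \eqref{eq:split} we get $\frac12\sum_is_i/(1+s_i)\le b$, and hence $\sum_i\min(1,s_i)\le4b$.

Let $E\subset\fh$ be spanned by the range of $\Lambda^*$ and by the eigenvectors with $s_i>1$. Let $\Pi$ be the orthogonal projection on $E$, and $\Pi'=I-\Pi$. Then
\begin{equation}\label{eq:E}
\dim E\le n+4b,\qquad\Lambda\Pi'=0,\qquad\|\Gamma\Pi'\|_\op\le1,\qquad\|\Gamma\Pi'\|^2\le4b .
\end{equation}
We will keep the mean control $\bar v$, so $\zeta$ and $\chi$ are fixed functions of $X^0$. For $Y\in L^2(\Omega;E)$ define
\[
\Psi(Y)=\tfrac12\bE|\zeta+\Gamma Y|^2+\Phi(\chi+\Lambda Y).
\]
This function is continuous and depends only on the law of $(X^0,Y)$. By \eqref{eq:jensen} and \eqref{eq:kappa2},
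\begin{equation}\label{eq:Psi}
\Psi(Y)\le\Psi(Y+u)\le\Psi(Y)+\tfrac\kappa2\bE|u|^2\qquad\text{whenever }\bE[u\,|\,X^0,Y]=0 .
\end{equation}
Set $Y^{\mathrm{an}}=\Pi(\tilde v+\dot w)$. We have $\Lambda Y^{\mathrm{an}}=\Lambda(\tilde v+\dot w)$ and
\[
\zeta+\Gamma Y^{\mathrm{an}}=\big(\zeta+\Gamma(\tilde v+\dot w)\big)-\Gamma\Pi'\tilde v-\Gamma\Pi'\dot w .
\]
Using \eqref{eq:split} and \eqref{eq:E}, we find
\begin{equation}\label{eq:nine}
\bar J(\bar v)+\Psi(Y^{\mathrm{an}})\le3J(v)+\tfrac32\|\Gamma\Pi'\|^2\le9b .
\end{equation}

\subsection{CONSTRUCTION OF THE ADAPTED CONTROL}

Let $\nu_j$ be the law of $Y^{\mathrm{an}}$ given $X^0=x_j$. The vector $\Pi\dot w$ is standard Gaussian in $E$ and independent of $X^0$, so
\[
\sum_jp_jW_2^2(\nu_j,\gamma)\le\bE|\tilde v|^2\le2b .
\]
Fix $0<t\le1/2$ and $\sigma=(1+\kappa)^{-1/2}$. Theorem~\ref{thm:reverse}, applied in $E$, gives laws $\mu_j\cx\nu_j$ and projections $\Pi_{0,j}$ of ranks $r_j$, with $\sum_jp_jr_j\le8b$. The laws $\mu_j^\sigma=\mu_j*\cN(0,\sigma^2\Pi_{0,j})$ satisfy
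\begin{equation}\label{eq:KLsum}
\sum_jp_j\KL(\mu_j^\sigma|\gamma)\le(n+4b)t^2+\frac{32b}t+4b\log(1+\kappa).
\end{equation}

Since $w$ is independent of $X^0$, any family of conditional laws given $X^0$ can be realized on $\Omega$. Let $Y'$ and $Y^\sigma$ have conditional laws $\mu_j$ and $\mu_j^\sigma$. Strassen's theorem and the first inequality in \eqref{eq:Psi} give $\Psi(Y')\le\Psi(Y^{\mathrm{an}})$. The second inequality in \eqref{eq:Psi} gives
\begin{equation}\label{eq:four}
\Psi(Y^\sigma)\le\Psi(Y')+\frac{\kappa\sigma^2}2\sum_jp_jr_j\le\Psi(Y^{\mathrm{an}})+4b .
\end{equation}
Note also that $\bE Y^\sigma=\bE Y^{\mathrm{an}}=0$.

Apply Lemma~\ref{lem:follmer} to each $\mu_j^\sigma$, and let $u_\varepsilon$ be the $j$-th control on the event $\{X^0=x_j\}$. Put $Y_\varepsilon=\Pi(u_\varepsilon+\dot w)$. The control $v_\varepsilon=\bar v+u_\varepsilon-\bE u_\varepsilon$ is adapted and has mean $\bar v$. We have $\bE u_\varepsilon=\bE Y_\varepsilon\in E$, and $\Gamma\Pi'(u_\varepsilon+\dot w)$ is centered and independent of $(X^0,Y_\varepsilon)$. So \eqref{eq:split} gives
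\[
J(v_\varepsilon)\le\bar J(\bar v)+\sum_jp_j\KL(\mu_j^\sigma|\gamma)+\varepsilon+\Psi(Y_\varepsilon-\bE Y_\varepsilon)+\tfrac12\|\Gamma\Pi'\|^2 .
\]
As $\varepsilon\to0$, the conditional laws of $Y_\varepsilon$ converge in $W_2$ to those of $Y^\sigma$. Hence $\bE Y_\varepsilon\to0$ and $\Psi(Y_\varepsilon-\bE Y_\varepsilon)\to\Psi(Y^\sigma)$. Collecting \eqref{eq:E}, \eqref{eq:nine}, \eqref{eq:KLsum} and \eqref{eq:four}, and using $t\le1/2$, we obtain
\[
\Vad\le15b+(n+4b)t^2+\frac{32b}t+4b\log(1+\kappa)\le nt^2+\frac{40b}t+4b\log(1+\kappa).
\]
The choice $t=\min\{1/2,(20b/n)^{1/3}\}$ gives $nt^2+40b/t\le23\,n^{1/3}b^{2/3}+80b$. Letting $b$ decrease to $\Van$ proves \eqref{eq:upper}, and with it Theorem~\ref{thm:main}. $\blacksquare$

\section{CONSEQUENCES AND LIMITS}\label{sec:cons}

\subsection{STRONGLY CONVEX COSTS}

Strong convexity removes the dependence on the dimension. The cube root remains, now in the modulus of convexity.

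\begin{cor}\label{cor:strong}
Let $0<\alpha\le1$ and $\kappa\ge2$. Consider the model problem in any dimension, with any $X^0$ and any $\alpha$-strongly convex $\Phi$ satisfying (A2) with $L=\kappa$. Then
\[
\sup\frac{\Vad}{\Van}\asymp\min\{\kappa,\alpha^{-1/3}\}+\log\kappa .
\]
In particular the ratio is at most $C(\kappa/\alpha)^{1/4}$, and this order is attained when $\alpha=\kappa^{-3}$.
\end{cor}

\begin{proof}
By \eqref{eq:jensen}, the unique minimizer of $\Phi$ is a constant $x_*$. So $\Phi(X)\ge\frac\alpha2\bE|X-x_*|^2$, and pointwise minimization gives
\[
\Van\ge\frac\alpha{2(1+\alpha)}\,\bE|X^0+w(1)-x_*|^2\ge\frac{\alpha n}4 .
\]
The upper bound follows from \eqref{eq:upper}.

For the lower bound take $X^0=0$. By \eqref{eq:quad}, the cost $\frac\kappa2\bE|X|^2$ has ratio at least $\log\kappa$. Next let $\lambda=\min\{\kappa/2,\alpha^{-1/3}\}$ and $n=\ell=\lfloor\lambda^2\rfloor$, and take
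\[
\Phi(X)=\frac\alpha2\bE|X|^2+\frac{\sqrt\ell}2\bE\dist(X,\cC_\ell)^2 .
\]
Its gradient is $\kappa$-Lipschitz, and $\Vad\ge c_0$ by \eqref{eq:BD} and \eqref{eq:poly}. Projecting on $\cC_\ell$ does not increase the norm, because $0\in\cC_\ell$. Hence $\Van\le C_0/(2\sqrt\ell)+\alpha\ell/2\le C/\lambda$.
\end{proof}

\subsection{HARD TERMINAL CONSTRAINTS}

In the model problem with $X^0=0$, take $\Phi(X)=\frac\kappa2\bE\dist(X,\cC)^2$ and let $\kappa\to\infty$. The two values tend to $-\log\gamma(\cC)$ and $\frac12\bE\dist(Z,\cC)^2$. The bounds \eqref{eq:upper} degenerate in this limit, but Proposition~\ref{prop:entropy} still applies below a threshold.

\begin{cor}\label{cor:sets}
Let $\cC\subset\R^n$ be closed and convex, with $\delta^2=\bE\dist(Z,\cC)^2<1$. Put $\Delta=-\log(1-\delta^2)$. Then
\[
-\log\gamma(\cC)\le12\,n^{1/3}\Delta^{2/3}+32\Delta .
\]
Moreover there is a universal $C_1$ such that, for $C_1n^{-1/2}\le b\le1/2$,
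\[
\sup\big\{-\log\gamma(\cC)\ \big|\ \cC\subset\R^n\text{ closed and convex},\ \bE\dist(Z,\cC)^2\le b\big\}\asymp n^{1/3}b^{2/3}.
\]
\end{cor}

The condition $\delta<1$ cannot be relaxed: a hyperplane through the origin has $\delta=1$ and measure zero.

\begin{proof}
We may assume $\delta>0$. Let $\Theta$ be the projection on $\cC$. It is the $1$-Lipschitz gradient of the convex function $\frac12|x|^2-\frac12\dist(x,\cC)^2$, and $\delta_\Theta=\delta$. By \eqref{eq:h}, $\|I-A_0\|\le\delta<1$. So $A_0>0$ and
\[
\varphi(A_0)\le\sum_{k\ge2}\frac{\delta^k}k=-\log(1-\delta)-\delta\le\Delta .
\]
The variable $Y_{1-t}$ takes its values in $\cC$, so the relative entropy of its law is at least $-\log\gamma(\cC)$. As $\delta^2\le\Delta$, Proposition~\ref{prop:entropy} gives $-\log\gamma(\cC)\le nt^2+16\Delta/t$. Choose $t=\min\{1/2,(8\Delta/n)^{1/3}\}$. This proves the first claim, and the upper bound in the second.

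For the lower bound let $\lambda=(n/b)^{1/3}$, $\ell=\lfloor\lambda^2\rfloor$ and $k=\lfloor b\lambda/(2C_0)\rfloor$. Then $k\ell\le n$, and $k\ge1$ if $C_1=(2C_0)^{3/2}$. By \eqref{eq:poly}, the set $\cC$ in \eqref{eq:product} satisfies $\bE\dist(Z,\cC)^2\le2kC_0/\lambda\le b$ and $-\log\gamma(\cC)\ge c_0k\ge cb\lambda$.
\end{proof}

\subsection{ROLE OF THE ASSUMPTIONS}\label{sec:assumptions}

\begin{remark}[Unmatched noise]
Take $n=1$, $T=2$, $X^0=0$, $dX=\mathbf 1_{[0,1]}(s)Vds+dw$, $N=1$, $\cM=0$ and $\Phi(X)=\frac\kappa2\bE X^2$. The curvature is $\kappa$. The control $V=-w(2)\mathbf 1_{[0,1]}$ shows that $\Van\le1$. No adapted control can act on $w(2)-w(1)$, so $\Vad\ge\kappa/2$. Without (A1), the trivial factor $1+\kappa$ thus has the right order even for a scalar quadratic problem.
\end{remark}

\begin{remark}[Nonconvex costs]
In the model problem take $X^0=0$, $\kappa=5n$ and $\Phi(X)=\sum_{i\le n}\bE[1-\cos(\sqrt\kappa X_i)]$. This cost satisfies (A2) except for convexity. Moving each coordinate of $w(1)$ to the nearest zero of the cost gives $\Van\le n\pi^2/(2\kappa)<1$. Since $\bE\cos(\sqrt\kappa Z_1)\le e^{-1/2}$, inequality \eqref{eq:BD} gives $\Vad\ge cn$. Convexity is therefore what lowers the exponent of $n$ to $1/3$.
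\end{remark}

\begin{remark}[Small values]
The inequalities \eqref{eq:upper} hold for every value of $\Van$. Formula \eqref{eq:main} is proved for $b\ge1$, and we do not determine $\cG(n,\kappa,b)$ for $b<1$.
\end{remark}

\subsection*{APPENDIX: PROOF OF LEMMA \ref{lem:follmer}}

Finite relative entropy implies that $\mu$ has a finite second moment. Truncate $d\mu/d\gamma$ to the interval $[1/j,j]$ and normalize. As $j\to\infty$, the resulting laws converge to $\mu$ in total variation, and their entropies and second moments converge by dominated convergence. Then apply the Ornstein--Uhlenbeck semigroup for a short time, which does not increase the entropy. We obtain a law $\mu'=\rho\,\gamma$ with
\[
W_2(\mu',\mu)\le\varepsilon,\qquad\KL(\mu'|\gamma)\le\KL(\mu|\gamma)+\varepsilon,
\]
where $\rho$ is smooth, is bounded above and away from zero, and has bounded derivatives.

Identify $E$ with $\R^k$ through an orthonormal basis $e_1,\dots,e_k$. Let $\mathbf e(s)$ be the $k\times d$ matrix with rows $e_i(s)$, and set
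\[
p(s,y)=\bE\,\rho\Big(y+\int_s^T\mathbf e\,dw\Big).
\]
The field $\nabla\log p$ is bounded and Lipschitz in $y$, uniformly in $s$, and $\|\mathbf e\|^2$ is integrable. So the equation
\[
dY_s=\mathbf e(s)\big(u(s)ds+dw(s)\big),\qquad u(s)=\mathbf e(s)^*\nabla\log p(s,Y_s),\qquad Y_0=0,
\]
has a unique strong solution, and $\int_0^T|u|^2ds$ is bounded. We have $Y_T=\Pi(u+\dot w)=Y$. Since $p(0,0)=1$, It\^o's formula gives
\[
\log\rho(Y)=\int_0^Tu\cdot dw+\frac12\int_0^T|u|^2ds .
\]
By Girsanov's theorem, $w'=w+\int_0^\cdot u\,ds$ is a Wiener process under $\rho(Y)^{-1}\bP$. Under $\bP$, the law of $w'$ therefore has density $\rho(\Pi\dot w')$ with respect to Wiener measure. Under Wiener measure, the components of the noise in $E$ and in $E^\perp$ are independent, and this density involves only the first. Hence $Y$ has law $\mu'$, while $\Xi\Pi'\dot w'$ is independent of $Y$ and keeps its Gaussian law.

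For $e\in E^\perp$ we get $\bE(e,u)_\fh=\bE\int_0^Te\cdot dw'=0$. So $\bE u=\Pi\,\bE u=\bE Y$. Finally, taking expectations in the last display gives $\frac12\bE|u|^2=\bE\log\rho(Y)=\KL(\mu'|\gamma)$. $\blacksquare$

\end{document}
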